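# A sharp computability threshold for one-shot quantum message compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an algorithm can estimate the optimal fidelity of one-shot, one-way, entanglement-assisted quantum state splitting and state merging. A semidefinite program gives it within the factor $8/(3\pi)\approx0.849$. Our main result is that no algorithm, whatever its running time, achieves a better constant factor. We also find the threshold when the message may be enlarged by a fixed factor; it is given by the Marchenko–Pastur law. It follows that, at any fixed error in $(0,1)$, the one-way communication cost of these tasks, and of state redistribution, cannot be computed within any additive constant. For $\varepsilon\le1/8$, the additive term $\log(2/\varepsilon)$ in the convex-split bounds is optimal up to four qubits among all computable formulas. The proof encodes the games of $\mathrm{MIP}^*=\mathrm{RE}$ in convex splits and rests on a log-determinant inequality for free measurements with matrix coefficients.

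---

Quantum state merging [1] and quantum state splitting [2] are the basic forms of coherent message compression. In state splitting, Alice holds the registers $AC$ of a pure state $\Psi_{RAC}$ and Referee holds $R$. Using shared entanglement and one message, Alice must hand $C$ to Bob while preserving the joint state. State merging is the time reverse of this task, and both are special cases of state redistribution.

Let $\mathrm q_\varepsilon(\Psi)$ be the number of qubits needed at error $\varepsilon$. Improving on Berta, Christandl and Renner [3], Anshu, Devabathini and Jain [4] used their convex-split lemma to obtain

$$\tfrac12\mathrm I^\varepsilon_{\max}(R:C)\le \mathrm q_\varepsilon(\Psi),\qquad \mathrm q_{2\varepsilon}(\Psi)\le\tfrac12\mathrm I^\varepsilon_{\max}(R:C)+\log\tfrac2\varepsilon .\tag{1}$$

Later work refined the smoothing [5] and the error analysis [6]. Recently, George, Berta and Tomamichel [7, Proposition 1.3] showed that a semidefinite program gives the optimal squared fidelity within the factor $1/27$. Each of these results leaves a gap between achievability and converse. It is natural to ask whether a better information measure could close it.

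For classical channel coding without entanglement, Barman and Fawzi [8] showed that the optimal success probability can be approximated within $1-1/e$, and that doing better is NP-hard. Rounding results for channel simulation appear in [9]. With entanglement, $\mathrm{MIP}^*=\mathrm{RE}$ [10] makes various constraint satisfaction problems undecidable [11, 12], and nonlocal games can be built into channels with two senders [13]. State splitting has a single sender, and its receiver has no input.

In this work we show that the gap cannot be closed by any computable quantity, and we find exactly how far it can be narrowed. The main part is an undecidability theorem. To show that its constant is sharp, we also analyze a matching protocol, which raises the factor $1/27$ to $(8/3\pi)^2\approx0.72$.

### Preliminaries

All registers are finite dimensional. Fidelity is $\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, error is $\sqrt{1-\mathrm F^2}$, and $\log$ has base two. States are given to algorithms by algebraic amplitudes.

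A *protocol of dimension $D$* uses an arbitrary shared entangled state and one $D$-dimensional quantum message from Alice to Bob. We write $\mathrm F_D(\Psi)$ for the supremum, over such protocols, of the fidelity between the output and $\Psi_{RAC}$. The cost $\mathrm q_\varepsilon(\Psi)$ is the least value of $\log D$ for which some protocol has error at most $\varepsilon$.

For $K\ge1$, define the semidefinite program

$$\mathrm{SDP}_K(\Psi)=\max\big\{\mathrm F(\Psi_{RC},\omega_{RC}) :\ \omega_R=\Psi_R,\ \ \omega_{RC}\le K\,\Psi_R\otimes\sigma_C\big\},$$

where $\omega_{RC}$ and $\sigma_C$ range over states. This is the fidelity form of the partially smoothed max-information [5].

For $t>0$, let $X_t$ have the Marchenko–Pastur law with mean $1$ and variance $1/t$. Put

$$\kappa(t)=\mathbb E\sqrt{X_t}=\frac t{2\pi}\int_{x_-}^{x_+}\sqrt{\frac{(x_+-x)(x-x_-)}x}\,dx,\qquad x_\pm=(1\pm t^{-1/2})^2 .$$

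In particular, $\kappa(1)=8/(3\pi)$.

### The computability threshold

**Theorem 1.** Fix rationals $r\ge1$ and $0<f_0<f_1<1$. The input is a state $\Psi_{RAC}$ and an integer $D\ge2$ such that $rD$ is an integer. It is promised that

$$\text{(yes)}\quad \mathrm F_D(\Psi)\ge f_1\qquad\text{or}\qquad\text{(no)}\quad \mathrm F_{rD}(\Psi)\le f_0 .$$

1. If $f_0<\kappa(r^2)f_1$, the two cases are distinguished by evaluating $\mathrm{SDP}_{D^2}(\Psi)$ to constant accuracy.
2. If $f_0>\kappa(r^2)f_1$, no algorithm distinguishes them.

The same holds for state merging.

The two parts come from the next two theorems.

### Encoding a game in a convex split

**Theorem 2.** Fix rationals $r\ge1$ and $\eta>0$. There is an algorithm that maps a Turing machine to an integer $D\ge2$, with $rD$ an integer, and a finite list of states $\Psi_{RAC}$. Each state has $\mathrm I_{\max}(R:C)\le2\log D$, and:

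1. If the machine halts, some state in the list has $\mathrm F_D(\Psi)\ge1-\eta$.
2. If it does not halt, every state in the list has $\mathrm F_{rD}(\Psi)\le\kappa(r^2)+\eta$.

An outline of the proof is as follows. As observed in [4], a one-way protocol splits the joint state of Referee and Bob into one piece per message. We arrange for the messages to be the questions of a projection game, and for Bob's output to contain an answer. Each output requires $R$ to lie in a certain subspace.

Consistent answers give orthogonal subspaces, so a perfect strategy for the game yields an exact convex split. Inconsistent answers give subspaces in approximately free position. This construction is a noncommutative version of Feige's partition systems [14].

The difficulty is that Bob's operations for different messages need not commute with each other or with his share of the entanglement. We handle this with the following lemma, in which $\varphi(x)=x-1-\ln x$.

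**Lemma (Log-determinant lemma).** Let $\{P^\ell_j\}_{j=1}^k$ be freely independent projective measurements, indexed by finitely many labels $\ell$, with $\tau(P_j^\ell)=1/k$. Let $s_{j\ell}\ge0$ and $\gamma>0$ be matrices of the same size. Put

$$S=\sum_{j,\ell}P^\ell_j\otimes s_{j\ell},\qquad \tilde s_{j\ell}=\gamma^{1/2}s_{j\ell}\gamma^{1/2},\qquad y_{j\ell}=\tilde s_{j\ell}(I+\tilde s_{j\ell})^{-1}.$$

Then

$$(\tau\otimes\mathrm{Tr})\ln(I+S)\le\mathrm{Tr}\,\varphi(\gamma)+\frac1k\sum_{j,\ell}\ln\det(I+\tilde s_{j\ell})+\frac32\sum_\ell\Big\|\frac1k\sum_jy_{j\ell}\Big\|_2^2 .\tag{2}$$

Fidelity is an integral of such log-determinants. The first two terms of (2) integrate to at most $\kappa(r^2)$. We choose $\gamma$ to depend only on the entangled state, and not on any question. The last term is then controlled by the entangled value of the game.

### Compressing up to the threshold

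**Theorem 3.** For every state $\Psi_{RAC}$, integer $D\ge2$ and real $K$ with $2\le K\le D^2$,

$$\kappa(D^2/K)\,\mathrm{SDP}_K(\Psi)\le\mathrm F_D(\Psi)\le\mathrm{SDP}_{D^2}(\Psi).$$

In the protocol of [4], Bob picks one of several tensor factors. Here he applies one of $D^2$ random unitaries to a single large register, and Alice uses a pretty good measurement. The constant $(8/3\pi)^2$ is known from the discrimination of random states [15] and from the little Grothendieck problem over the unitary group [16].

### Application: Limits of one-shot formulas

**Corollary 4.** The following hold for one-way entanglement-assisted state splitting and state merging, and hence for state redistribution.

1. For $\alpha>8/(3\pi)$, no computable function $a(\Psi,D)$ satisfies $\alpha\mathrm F_D(\Psi)\le a(\Psi,D)\le\mathrm F_D(\Psi)$ on all inputs.
2. For fixed $\varepsilon\in(0,1)$, no algorithm approximates $\mathrm q_\varepsilon$ within any additive constant.
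3. Let $0<\varepsilon\le1/8$. If a computable function $a(\Psi)$ and a constant $g$ satisfy $a(\Psi)\le\mathrm q_\varepsilon(\Psi)$ and $\mathrm q_{2\varepsilon}(\Psi)\le a(\Psi)+g$ for all $\Psi$, then $g\ge\log(1/\varepsilon)-3$.
4. For $8/(3\pi)<\alpha<1$, no computable function of $D$ and the dimensions of $\Psi$ bounds the dimension of the shared state needed to reach fidelity $\alpha\mathrm F_D(\Psi)$.

By part 3, replacing the smooth max-information in (1) with any other computable quantity saves at most four qubits in the additive term.

### Conclusion

The optimal fidelity of one-way state splitting and merging can be approximated by a semidefinite program up to an explicit constant, and is uncomputable beyond it. Some slack in one-shot bounds for these tasks is therefore unavoidable.

Theorem 1 does not settle the boundary $f_0=\kappa(r^2)f_1$ or the case $f_1=1$. For general state redistribution we prove only the undecidability half, and the threshold there may be lower.

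---

## Appendix A. Preliminaries

We write $\mathrm{tr}$ for the normalized matrix trace, and $|Z\rangle\!\rangle=\sum_{i,j}Z_{ij}|i\rangle|j\rangle$.

If a protocol is dilated to an isometry $\mathcal U$ with shared state $\theta$, its fidelity is

$$\big\|\langle\Psi|\,\mathcal U\,|\Psi\rangle|\theta\rangle\big\|.\tag{3}$$

In particular, $|\mathrm F_D(\Psi)-\mathrm F_D(\Psi')|\le2\||\Psi\rangle-|\Psi'\rangle\|$. Besides Uhlmann's theorem, teleportation and superdense coding, we use the following facts.

**Fact A.1 (Time reversal [3, 4]).** Splitting $\Psi_{RAC}$ is possible at a given cost and error if and only if merging $C$ into $A$, with $A$ held by the receiver, is possible at that cost and error.

**Fact A.2 (Embezzlement [17]).** Let $|\mu_J\rangle\propto\sum_{j=1}^Jj^{-1/2}|j\rangle|j\rangle$. For every bipartite unit vector $|\phi\rangle$, local unitaries map $|\phi\rangle|\mu_J\rangle$ to $|00\rangle|\mu_J\rangle$ up to a norm error tending to zero as $J\to\infty$.

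A *projection game* consists of a rational distribution on finitely many question pairs $(u,v)$, finite answer sets $\mathcal A_u$ and $\mathcal L$, and maps $\pi_{uv}:\mathcal A_u\to\mathcal L$. It is *perfect* if there are projective measurements $\{B^u_a\}$ and $\{A^v_\ell\}$ on one finite dimensional space such that

$$A^v_\ell=\sum_{a:\,\pi_{uv}(a)=\ell}B^u_a\quad\text{for all }\ell\text{ and all }(u,v)\text{ in the support.}\tag{4}$$

It is *$\delta$-sound* if all positive matrices with $\sum_aB^u_a\le I$ and $\sum_\ell A^v_\ell\le I$ satisfy

$$\mathbb E_{u,v}\sum_a\mathrm{tr}\big(B^u_aA^v_{\pi_{uv}(a)}\big)\le\delta .$$

A game of entangled value at most $\delta$ is $\delta$-sound.

**Fact A.3 ([10, 18]; see also [11]).** For every $\delta>0$, an algorithm maps Turing machines to projection games that are perfect if the machine halts, and $\delta$-sound otherwise.

This is the standard combination of three results. In the halting case, the games of [10] have a perfect finite dimensional projective strategy whose measurements commute on questions asked together. Otherwise their entangled value is at most $1/2$. Oracularization [10] turns them into projection games that are perfect in the first case and have value bounded away from $1$ in the second. Parallel repetition for entangled projection games [18] brings the latter value below $\delta$.

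**Fact A.4 (Marchenko–Pastur law [19]).** The variable $tX_t$ is free Poisson of rate $t$, and rates add under sums of free variables. For $t<1$ the law has an atom of mass $1-t$ at zero. The function $g(\xi)=\mathbb E[\xi^2/(\xi^2+X_t)]$ satisfies

$$1-g=g\hat g/\xi^2,\qquad\text{where }\hat g=1-(1-g)/t.\tag{5}$$

**Fact A.5 (Asymptotic freeness [19, 20]).** Let $V_1,\dots,V_N$ be independent Haar unitaries of size tending to infinity. Let $Z_1,\dots,Z_l$ be deterministic matrices of bounded norm with $\mathrm{tr}\,Z_i\to0$. If $m_i\ne m_{i+1}$ for $1\le i<l$, then $\mathbb E\,\mathrm{tr}\prod_iV_{m_i}^\dagger Z_iV_{m_i}\to0$.

**Fact A.6 ([21]).** A free product of finite groups is residually finite.

## Appendix B. A log-determinant lemma

We use a concrete model of free measurements. Let $\Gamma$ be the free product of abelian groups $\Gamma_\ell$ of order $k$, for $\ell\in\mathcal L$. Let $\lambda$ be its left regular representation, with trace $\tau(Z)=\langle1|Z|1\rangle$. With $\chi_1,\dots,\chi_k$ the characters of $\Gamma_\ell$, put

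$$P^\ell_j=\frac1k\sum_{h\in\Gamma_\ell}\chi_j(h)\lambda(h).\tag{6}$$

The left side of (2) depends only on the joint moments of the projections, so it suffices to treat this model.

**Lemma B.1 (Log-determinant lemma).** Inequality (2) holds for all $d\times d$ matrices $s_{j\ell}\ge0$ and $\gamma>0$.

*Proof.* Write $S^\ell=\sum_jP^\ell_j\otimes s_{j\ell}$ and $n=|\mathcal L|$.

*Step 1: an exact formula.* Fix $\zeta\ge1$ and let $G=\langle1|(\zeta+S)^{-1}|1\rangle$, a $d\times d$ matrix. The quadratic form of $\zeta+S$ is a sum of nonnegative terms, one for each group element and one for each coset $\Gamma_\ell h$. The incidence graph of elements and cosets is a tree.

Consider the branch attached to the identity through the coset $\Gamma_\ell$. Minimizing its terms, with the vector at the identity held fixed, defines a matrix $\Sigma_\ell$ with $0\le\Sigma_\ell\le\|S^\ell\|I$. By right translation, the same matrix arises at every group element.

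The inverse of a compression of $(\zeta+S)^{-1}$ is the Schur complement, which is obtained by minimizing over the remaining coordinates. Compressing to the identity gives $G^{-1}=\zeta+\sum_\ell\Sigma_\ell$. The compression to $\Gamma_\ell$ is $(I\otimes\omega_\ell+S^\ell)^{-1}$, where $\omega_\ell=\zeta+\sum_{\ell'\ne\ell}\Sigma_{\ell'}$. Hence

$$G=\frac1k\sum_j(\omega_\ell+s_{j\ell})^{-1},\qquad\sum_\ell\omega_\ell=\zeta+(n-1)G^{-1},\qquad0<\omega_\ell\le G^{-1}.\tag{7}$$

The compression formulas also show that $G$ and $\omega_\ell$ are smooth in $\zeta$. We claim that

$$(\tau\otimes\mathrm{Tr})\ln(\zeta+S)=(n-1)\ln\det G+\frac1k\sum_{j,\ell}\ln\det(\omega_\ell+s_{j\ell}).\tag{8}$$

By (7), the derivative of the right side in $\zeta$ is

$$(n-1)\mathrm{Tr}(G^{-1}\dot G)+\sum_\ell\mathrm{Tr}(G\dot\omega_\ell)=\mathrm{Tr}\,G.$$

This is also the derivative of the left side. Both sides equal $d\ln\zeta+o(1)$ as $\zeta\to\infty$, which proves (8). From now on, $\zeta=1$.

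*Step 2: replacing $G$ by $\gamma$.* For an invertible matrix $Z$, define

$$J_\ell(Z,\omega)=\frac1k\sum_j\ln\det(\omega+Zs_{j\ell}Z^\dagger)+\mathrm{Tr}(I-\omega),\qquad J_\ell(Z)=\sup_{0<\omega\le I}J_\ell(Z,\omega).$$

Multiplying $Z$ on the left by a unitary does not change $J_\ell(Z)$. Let $H$ be Hermitian with $e^{2H}=G^{-1/2}\gamma G^{-1/2}$. Put $Z_\theta=e^{\theta H}G^{1/2}$ and, for real $\theta$,

$$\Lambda(\theta)=\mathrm{Tr}\,\varphi(Z_\theta Z_\theta^\dagger)+\sum_\ell J_\ell(Z_\theta).$$

We show that $\Lambda$ is convex. Its first term is $\mathrm{Tr}(e^{2\theta H}G)$ plus an affine function, so it is convex. For fixed $\omega$ and complex $\theta$, the Cauchy–Binet formula gives

$$\prod_j\det(\omega+Z_\theta s_{j\ell}Z_\theta^\dagger)=\|f_\omega(\theta)\|^2 .$$

Here $f_\omega$ is the tensor product, over $j$, of the vectors of maximal minors of $[\omega^{1/2},\,Z_\theta s_{j\ell}^{1/2}]$. It is entire and bounded on vertical strips. By the three-lines theorem, $\sup_{y\in\mathbb R}J_\ell(Z_{\theta+iy},\omega)$ is convex in real $\theta$. Its supremum over $\omega$ equals $J_\ell(Z_\theta)$ by unitary invariance. So $\Lambda$ is convex.

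Next let $\hat\omega_\ell=G^{1/2}\omega_\ell G^{1/2}$ and $\hat s_{j\ell}=G^{1/2}s_{j\ell}G^{1/2}$. Equation (7) becomes

$$\frac1k\sum_j(\hat\omega_\ell+\hat s_{j\ell})^{-1}=I,\qquad\sum_\ell(I-\hat\omega_\ell)=I-G,\qquad 0<\hat\omega_\ell\le I .$$

The first identity says that $\hat\omega_\ell$ maximizes the concave function $J_\ell(Z_0,\cdot)$. The second identity and (8) then give $\Lambda(0)=(\tau\otimes\mathrm{Tr})\ln(I+S)$.

Fixing $\omega=\hat\omega_\ell$ in each term gives a smooth lower bound on $\Lambda$ that is exact at $0$. Since $\frac1k\sum_j\hat s_{j\ell}(\hat\omega_\ell+\hat s_{j\ell})^{-1}=I-\hat\omega_\ell$, its derivative at $0$ is

$$2\,\mathrm{Tr}\,H\Big(G-I+\sum_\ell(I-\hat\omega_\ell)\Big)=0 .$$

By convexity, $\Lambda(0)\le\Lambda(1)$. As $Z_1^\dagger Z_1=\gamma$, this reads

$$(\tau\otimes\mathrm{Tr})\ln(I+S)\le\mathrm{Tr}\,\varphi(\gamma)+\sum_\ell J_\ell(\gamma^{1/2}).$$

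*Step 3: bounding $J_\ell$.* Fix $\ell$ and $0<\omega\le I$. Put $z=I-\omega$, $\bar y=\frac1k\sum_jy_{j\ell}$ and $Y=z^{1/2}(I-\bar y)z^{1/2}$, so that $0\le Y<I$. We have

$$\det(\omega+\tilde s_{j\ell})=\det(I+\tilde s_{j\ell})\,\det\big(I-z^{1/2}(I-y_{j\ell})z^{1/2}\big).$$

Concavity of $\ln\det$ and the inequality $\ln(1-x)\le-x-x^2/2$ give

$$J_\ell(\gamma^{1/2},\omega)-\frac1k\sum_j\ln\det(I+\tilde s_{j\ell})\le\ln\det(I-Y)+\mathrm{Tr}\,z\le\mathrm{Tr}(z\bar y)-\tfrac12\|Y\|_2^2 .$$

Since $\|z\|_2\le\|Y\|_2+\|\bar y\|_2$, the right side is at most $\frac32\|\bar y\|_2^2$. ∎

We pass from logarithms to square roots by

$$\sqrt s=\frac1\pi\int_0^\infty\ln(1+s/\xi^2)\,d\xi .\tag{9}$$

The next lemma chooses $\gamma$ for each $\xi$. The function $g$ is the one in Fact A.4.

**Lemma B.2.** For $t\ge1$ there are $c_0,c_1,c_2\ge0$, with $c_0+c_1+c_2=\kappa(t)$, such that the following holds. Let $\sigma,\varrho$ be positive definite and let $b$ be a possibly rectangular contraction. Put $x=\sigma^{1/2}b\varrho^{1/2}$ and $\gamma_\xi=g(\xi\sigma^{-1})$. Then

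$$\frac1\pi\int_0^\infty\mathrm{Tr}\,\varphi(\gamma_\xi)\,d\xi=c_0\mathrm{Tr}\,\sigma,$$

$$\frac1\pi\int_0^\infty\ln\det(I+\xi^{-2}x^\dagger\gamma_\xi x)\,d\xi\le\frac{c_1}t\mathrm{Tr}(\sigma bb^\dagger)+c_2\mathrm{Tr}\,\varrho .$$

*Proof.* First,

$$\mathbb E\ln(1+X_t/\xi^2)=\varphi(g)+t\varphi(\hat g)+g\hat g/\xi^2.\tag{10}$$

Indeed, by (5) the partial derivatives of the right side in $g$ and $\hat g$ vanish. Both sides therefore have derivative $-2(1-g)/\xi$, and both vanish at infinity.

Let $Y=\sqrt{X_t}$. Let $Y'$ be independent of $Y$, distributed as $Y$ with probability $1/t$ and zero otherwise. Then $\hat g(\xi)=\mathbb E[\xi^2/(\xi^2+Y'^2)]$. For $p,q>0$,

$$\frac{pq}\pi\int_0^\infty\frac{g(\xi/p)\,\hat g(\xi/q)}{\xi^2}\,d\xi=\mathbb E\,\frac{pq}{2(pY+qY')}\le\mathbb E\,\frac{pY'+qY}{2(Y+Y')^2}=:c_1p+c'q.\tag{11}$$

The inequality is Cauchy–Schwarz, and it is an equality at $p=q$. Set

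$$c_0=\frac1\pi\int_0^\infty\varphi(g)\,d\xi,\qquad c_2=c'+\frac t\pi\int_0^\infty\varphi(\hat g)\,d\xi .$$

Integrating (10) gives $c_0+c_1+c_2=\kappa(t)$. In particular, these constants are finite. The first claim follows by rescaling $\xi$ for each eigenvalue of $\sigma$.

For the second, let $\hat\gamma_\xi=\hat g(\xi(t\varrho)^{-1})$. The inequality $\ln\det Z\le\mathrm{Tr}(Z-I)$ for $Z>0$ implies

$$\ln\det(I+\xi^{-2}x^\dagger\gamma_\xi x)\le\mathrm{Tr}\,\varphi(\hat\gamma_\xi)+\xi^{-2}\mathrm{Tr}(\hat\gamma_\xi x^\dagger\gamma_\xi x).$$

After integration, the first term contributes $(c_2-c')\mathrm{Tr}\,\varrho$. Expand the second term in the eigenbases of $\sigma$ and $\varrho$, and apply (11) with $p=\sigma_i$ and $q=t\varrho_j$. It contributes at most

$$\sum_{i,j}|b_{ij}|^2\Big(\frac{c_1}t\sigma_i+c'\varrho_j\Big)\le\frac{c_1}t\mathrm{Tr}(\sigma bb^\dagger)+c'\,\mathrm{Tr}\,\varrho .\qquad∎$$

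*Connection to previous work.* Equations (7) are an instance of operator-valued subordination [19], and (8) is the corresponding Bethe formula on a tree. Identity (10) is the Shannon transform of the Marchenko–Pastur law [22]. The additional ingredient in Lemma B.1 is a bound that holds for every test matrix $\gamma$ and has a quadratic error term.

## Appendix C. Undecidability of state splitting

We prove Theorem 2. Put $t=r^2$ and $\eta_0=\eta/6$. Choose the following constants in order. They depend only on $t$ and $\eta$.

1. A power of two $k\ge2$ with $3/(2k)\le\eta_0$.
2. A number $\beta_*$ with $\sqrt{kt/\beta_*}\le\eta_0$.
3. An integer $L$ with $8\sqrt{k\beta_*}/L\le\eta_0$. Put $W=k\beta_*16^L$.
4. An integer $n_0\ge1$ such that some polynomial of degree at most $n_0$ is within $\eta_0/2$ of $\sqrt x$ on $[0,W]$.
5. A number $\xi_0>0$ with $\frac1\pi\int_0^{\xi_0}\ln(1+W/\xi^2)\,d\xi\le\eta_0$.
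6. A number $\delta>0$ with $\delta W^2/\xi_0^3\le\eta_0$.

### The states

Take the game of Fact A.3 with this $\delta$. Splitting a question $u$ into identical copies preserves perfectness. It also preserves soundness, since the operators can be averaged over the copies. We may therefore assume that $u$ is uniform on a set of size $D^2$, where $D\ge2$ and $rD$ is an integer.

Let $\Gamma_\ell=\mathbb Z_2^{\log k}$. By Fact A.6, the free product $\Gamma$ has a finite quotient $\bar\Gamma$ in which no nontrivial reduced word of length at most $n_0$ is the identity. Such a quotient can be found by exhaustive search. Define $P^\ell_j$ by (6) in the regular representation of $\bar\Gamma$, and write $\tau$ for the normalized trace there.

Sample $e=(v,u_1,\dots,u_k)$ by drawing $v$ and then drawing the $u_j$ independently given $v$. This distribution is rational, so it is uniform on a finite list $\mathcal E$ with repetitions. Let $R=\mathbb C^{\mathcal E}\otimes\ell_2(\bar\Gamma)$ and

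$$P_{ua}=\sum_{e\in\mathcal E}|e\rangle\langle e|\otimes\sum_{j:\,u_j=u}P_j^{\pi_{uv}(a)}.$$

This is a projector with $\mathrm{tr}\,P_{ua}=D^{-2}$.

Call a family $p=(p_u)$ of distributions on the sets $\mathcal A_u$ *consistent* if, on the support of the game, the image of $p_u$ under $\pi_{uv}$ depends only on $v$. For such a family, $\sum_{u,a}p_u(a)P_{ua}=I$. Define

$$|\Psi^p\rangle=|R|^{-1/2}\sum_{u,a}\sqrt{p_u(a)}\;|P_{ua}\rangle\!\rangle_{RA_1}|u,a\rangle_{A_2}|u,a\rangle_C,\qquad A=A_1A_2 .$$

Its marginals satisfy

$$\Psi^p_R=\frac I{|R|},\qquad\Psi^p_{RC}=\sum_{u,a}p_u(a)\frac{P_{ua}}{|R|}\otimes|u,a\rangle\langle u,a|\le D^2\,\Psi^p_R\otimes\Psi^p_C .\tag{12}$$

So $\mathrm I_{\max}(R:C)\le2\log D$.

The consistent families form a rational polytope. The algorithm computes a finite net of rational points of this polytope, of radius $\eta^2/4$ in the metric $\mathbb E_u\|p_u-p'_u\|_1$. It outputs the corresponding states. If the polytope is empty, so is the list.

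### Completeness

Suppose the machine halts, and take measurements satisfying (4) on a register $E$. The family $p_u(a)=\mathrm{tr}\,B^u_a$ is consistent. Moreover,

$$\sum_{u,a}P_{ua}\otimes B^u_a=\sum_e|e\rangle\langle e|\otimes\sum_{\ell,j}P^\ell_j\otimes A^v_\ell=I_{RE}.\tag{13}$$

Grouped by $u$, this is an exact convex split of the maximally mixed state into $D^2$ pieces. Consider the following protocol for $\Psi^p$.

1. Alice and Bob share a maximally entangled state on $EE'$, with Bob holding $E$. By (13) and Uhlmann's theorem, Alice can turn the joint state into
$$(|R||E|)^{-1/2}\sum_{u,a}|P_{ua}\rangle\!\rangle_{RA_1}|u,a\rangle_{A_2}|B^u_a\rangle\!\rangle_{EE'} .$$
2. She gives Bob a coherent copy of $u$ by superdense coding, using a message of dimension $D$.
3. Bob measures $\{B^u_a\}_a$ coherently and stores $(u,a)$ in $C$.
4. In the branch $(u,a)$, the vector $|E|^{-1/2}|B^u_a\rangle\!\rangle$ has norm $\sqrt{p_u(a)}$. Both parties hold $(u,a)$. Controlled on it, they erase the normalized vector using Fact A.2.

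The output is arbitrarily close to $\Psi^p$, so $\mathrm F_D(\Psi^p)=1$. The nearest net point $p'$ satisfies

$$\||\Psi^p\rangle-|\Psi^{p'}\rangle\|^2\le\mathbb E_u\|p_u-p_u'\|_1\le\eta^2/4 .$$

Hence $\mathrm F_D(\Psi^{p'})\ge1-\eta$.

### Soundness

We first express the correspondence between protocols and convex splits [4] as a fidelity bound.

**Lemma C.1.** For every protocol of dimension $\sqrt N$, there are a state $\sigma_E>0$, isometries $V_m:E\to CT$, and operators $\rho_m\ge0$ on $T$ with $\sum_{m=1}^N\mathrm{Tr}\,\rho_m=1$, such that its fidelity is at most

$$\mathrm F\Big(\Psi_R\otimes\sigma_E,\ \sum_{m=1}^NV_m^\dagger(\Psi_{RC}\otimes\rho_m)V_m\Big).$$

*Proof.* By teleportation, the message may be taken to be a classical value $m\in[N]$. Let $\theta$ be the shared pure state and $\sigma_E$ Bob's marginal, restricted to its support. Alice applies an isometry $\sum_m|m\rangle\otimes U_m$, and Bob applies an isometry $V_m$.

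By (3), the fidelity equals $\sum_m\langle\Psi|\langle\theta_m|V_mU_m|\Psi\rangle|\theta\rangle$ for some vectors $\theta_m$ on the discarded registers with $\sum_m\|\theta_m\|^2=1$. This is the overlap of

$$\sum_m|m\rangle\, U_m|\Psi\rangle|\theta\rangle\qquad\text{and}\qquad\sum_m|m\rangle\, V_m^\dagger|\Psi\rangle|\theta_m\rangle .$$

It is at most the fidelity of their marginals on $RE$. Take $\rho_m$ to be Bob's marginal of $\theta_m$. ∎

Suppose now that the game is $\delta$-sound, and fix any consistent $p$. Apply Lemma C.1 to $\Psi^p$ with $N=tD^2$. Define

$$b_{mua}=V_m^\dagger|u,a\rangle,\qquad\varrho_{mua}=p_u(a)\rho_m,\qquad\beta_u=\sum_{m,a}b_{mua}b_{mua}^\dagger .$$

These satisfy

$$\|b_{mua}\|\le1,\qquad\mathbb E_u\beta_u\le tI,\qquad\sum_{m,a}\mathrm{Tr}\,\varrho_{mua}=1 .\tag{14}$$

For $e=(v,u_1,\dots,u_k)$, define a row of blocks and a block diagonal matrix, both indexed by $(j,m,a)$:

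$$\mathbf B_e=\big[P_j^{\pi_{u_jv}(a)}\otimes b_{mu_ja}\big],\qquad\boldsymbol\varrho_e=\bigoplus P_j^{\pi_{u_jv}(a)}\otimes\varrho_{mu_ja}.$$

Let $\mathbf X_e=\sigma^{1/2}\mathbf B_e\boldsymbol\varrho_e^{1/2}$. Schatten norms of these operators refer to $\tau\otimes\mathrm{Tr}$, so $\|\boldsymbol\varrho_e\|_1=1$. By (12), the bound of Lemma C.1 equals $\mathbb E_e\|\mathbf X_e\|_1$. We show in four steps that this is at most $\kappa(t)+6\eta_0$.

*Step 1: removing overloaded questions.* Let $z_u$ be the spectral projector of $\beta_u$ for $(\beta_*,\infty)$. Then $\mathbb E_u\mathrm{Tr}(\sigma z_u)\le t/\beta_*$. Replace $b_{mua}$ by $(I-z_u)b_{mua}$.

The blocks of $\mathbf B_e\boldsymbol\varrho_e^{1/2}$ with a given $j$ have total squared $2$-norm at most $1/k$. By Hölder's inequality, $\mathbb E_e\|\mathbf X_e\|_1$ changes by at most

$$\mathbb E_e\sum_j\sqrt{\mathrm{Tr}(\sigma z_{u_j})/k}\le\sqrt{kt/\beta_*}\le\eta_0 .$$

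Conditions (14) still hold. In addition, we now have $\beta_u\le\beta_*I$ and $\|\mathbf B_e\|^2\le k\beta_*$.

*Step 2: bounding the spectral spread.* Let $\Pi_i$ and $\Pi'_i$ be the spectral projectors of $\sigma$ and $\boldsymbol\varrho_e$ for $[4^i,4^{i+1})$. For $n\ge1$,

$$\|\Pi_{i-n}\mathbf X_e\Pi'_i\|_1\le2^{1-n}\|\mathbf B_e\|\,\|\boldsymbol\varrho_e\Pi'_i\|_1,\qquad\|\Pi_i\mathbf X_e\Pi'_{i-n}\|_1\le2^{1-n}\|\mathbf B_e\|\,\mathrm{Tr}(\sigma\Pi_i).$$

Partition $\mathbb Z$ into intervals of length $L$ with a uniformly random shift. Delete each term $\Pi_i\mathbf X_e\Pi'_{i'}$ for which $i$ and $i'$ lie in different intervals. This happens with probability at most $|i-i'|/L$, so the expected loss is at most

$$\frac{4\sqrt{k\beta_*}}L\sum_{n\ge1}n2^{-n}\le\eta_0 .$$

Fix one shift that achieves this bound on average over $e$.

Now $\mathbf X_e$ is a direct sum over intervals. In each summand, $\sigma$ and the $\varrho_{mua}$ are restricted to spectral subspaces, and the $b_{mua}$ are compressed accordingly. These data do not depend on $e$. They still satisfy $\|b_{mua}\|\le1$, $\mathbb E_u\beta_u\le tI$ and $\beta_u\le\beta_*I$.

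Keeping the same notation for one summand, we will prove

$$\mathbb E_e\|\mathbf X_e\|_1\le(1+\eta_0)\Big[(c_0+c_1)\mathrm{Tr}\,\sigma+c_2\,\mathbb E_u\sum_{m,a}\mathrm{Tr}\,\varrho_{mua}\Big]+3\eta_0\mathrm{Tr}\,\sigma .\tag{15}$$

Summing (15) over the intervals gives at most $\kappa(t)+4\eta_0$, which suffices.

Inequality (15) is homogeneous under a common rescaling of $\sigma$ and the $\varrho_{mua}$. We may thus assume that their spectra lie in $[1,4^L]$. Let $d$ be the size of $\sigma$, so that $d\le\mathrm{Tr}\,\sigma$.

*Step 3: passing to the free product.* Put $x_{mua}=\sigma^{1/2}b_{mua}\varrho_{mua}^{1/2}$ and $s^u_a=\sum_mx_{mua}x_{mua}^\dagger$. Then

$$S_e:=\mathbf X_e\mathbf X_e^\dagger=\sum_{j,\ell}P^\ell_j\otimes s_{j\ell},\qquad s_{j\ell}=\sum_{a:\,\pi_{u_jv}(a)=\ell}s^{u_j}_a .$$

We have $\sum_as^u_a\le\beta_*16^LI$. Hence $0\le S_e\le W$, whether the projectors come from $\bar\Gamma$ or from $\Gamma$. The first $n_0$ moments of $S_e$ agree in the two models. Passing to $\Gamma$ therefore changes $(\tau\otimes\mathrm{Tr})\sqrt{S_e}$ by at most $\eta_0d$.

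*Step 4: using the game.* Apply Lemma B.1 to $S_e/\xi^2$ with $\gamma=\gamma_\xi\le I$ from Lemma B.2. Expand the last term of (2) as

$$\frac3{2k^2}\sum_{j,j',\ell}\mathrm{Tr}(y_{j\ell}y_{j'\ell}).$$

For $j=j'$, use $y_{j\ell}^2\le\ln(I+\tilde s_{j\ell})$. These terms total at most $\eta_0$ times the middle term of (2).

For $j\ne j'$, use $y_{j\ell}\le\tilde s_{j\ell}$ and define

$$B^u_a=W^{-1}\gamma_\xi^{1/2}s^u_a\gamma_\xi^{1/2},\qquad A^v_\ell=\mathbb E_{u|v}\sum_{a:\,\pi_{uv}(a)=\ell}B^u_a .$$

Both families sum to at most $I$. Since $u_j$ and $u_{j'}$ are independent given $v$, soundness yields

$$\mathbb E_e\sum_\ell\mathrm{Tr}(y_{j\ell}y_{j'\ell})\le\frac{W^2}{\xi^4}\,\mathbb E_{u,v}\sum_a\mathrm{Tr}\big(B^u_aA^v_{\pi_{uv}(a)}\big)\le\frac{\delta W^2d}{\xi^4}.$$

The function $Z\mapsto\ln\det(I+Z)$ is subadditive on positive matrices, and each $u_j$ is uniform. Therefore

$$\begin{aligned}\mathbb E_e(\tau\otimes\mathrm{Tr})\ln(I+S_e/\xi^2)\le{}&(1+\eta_0)\Big[\mathrm{Tr}\,\varphi(\gamma_\xi)+\mathbb E_u\sum_{m,a}\ln\det(I+\xi^{-2}x_{mua}^\dagger\gamma_\xi x_{mua})\Big]\\&+\frac{3\delta W^2d}{2\xi^4}.\end{aligned}$$

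Insert this into (9) for $\xi\ge\xi_0$. The bracket is nonnegative, so its integral may be extended to $(0,\infty)$. By Lemma B.2 and $\mathbb E_u\beta_u\le tI$, it contributes at most the bracket in (15). The last term contributes at most $\eta_0d$. The range $\xi<\xi_0$ contributes at most $\eta_0d$ because $S_e\le W$.

Adding the error from Step 3 proves (15), and with it Theorem 2. ∎

## Appendix D. Fidelity bounds from the semidefinite program

We prove Theorem 3.

### Converse

Let $E$ be Bob's share of the entanglement and $M$ the message. Before decoding,

$$\rho_{REM}\le D\,\rho_{RE}\otimes I_M=D^2\,\Psi_R\otimes\rho_E\otimes I_M/D .$$

Applying Bob's channel shows that the output marginal on $RC$ is feasible for $\mathrm{SDP}_{D^2}$. This is the standard converse [3, 5].

### Achievability

Restrict $R$ to the support of $\Psi_R$, and let $(\omega,\sigma)$ be optimal for $\mathrm{SDP}_K(\Psi)$. After enlarging $A$, Uhlmann's theorem gives a purification $\Phi_{RAC}$ of $\omega$ with $\langle\Psi|\Phi\rangle=\mathrm{SDP}_K(\Psi)$.

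Since $\kappa$ is continuous, we may increase $K$ by an arbitrarily small amount while keeping $\Phi$ fixed. We may thus assume that $\sigma=\sum_c(n_c/n)|c\rangle\langle c|$ with positive integers $n_c$ and $n\ge2$. Put $N=D^2$ and $t=N/K$.

We write a vector as a matrix whose columns are indexed by the registers that Alice keeps. Bob then acts by left multiplication and Alice by right multiplication. In this notation $\Phi\Phi^\dagger=\omega$, and

$$w=(K\Psi_R\otimes\sigma)^{-1/2}\Phi$$

is a contraction.

*Step 1: flattening $\sigma$.* We use embezzling states, following Anshu and Jain [23]. Let the parties share $\mu_J$ on $A_0B_0$. Alice applies the isometry

$$|c\rangle_C|j\rangle_{A_0}\mapsto n_c^{-1/2}\sum_{i=0}^{n_c-1}|c,i\rangle_{C'}|n_cj-i\rangle_{A_0},\qquad |C'|=n .$$

This maps $\Psi\otimes\mu_J$ and $\Phi\otimes\mu_J$ to states $\Psi'$ and $\Phi'$. Their overlap is unchanged, and they have equal marginals on $RB_0$.

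Regard $RB_0$ as the reference and use $I/n$ in place of $\sigma$. With $w_c=\langle c|w$, the matrix $w$ becomes

$$w'=\sum_{c,i,j}w_c\otimes|j,c,i\rangle\langle n_cj-i|,\qquad w'^\dagger w'\le\sum_cw_c^\dagger w_c\otimes I\le I .$$

After receiving $C'$, Bob applies $|j,c,i\rangle\mapsto|n_cj-i\rangle|c\rangle$. In branch $c$ of $\Psi'$, this leaves on $A_0B_0$ a unit vector whose overlap with $\mu_J$ is at least

$$\frac{\sum_{l\le J}(l+n)^{-1}}{\sum_{l\le J}l^{-1}}\longrightarrow1 .$$

Hence $\mathrm F_D(\Psi)\ge\mathrm F_D(\Psi')-o(1)$ as $J\to\infty$. It therefore suffices to treat $\sigma=I/n$. In that case $\omega_R=\Psi_R$ gives $\mathrm{tr}_C(ww^\dagger)=I/K$.

*Step 2: dilating to a projector.* Let $n_1=\lceil K\rceil$. Let $L$ be a register of dimension $h>n_1$, and let $z$ be the diagonal matrix of the $h$-th roots of unity. Put $\Delta=I-w^\dagger w$, $R_1=A\otimes\mathbb C^{n_1}$ and $E=CL$. Define

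$$w_1=\Delta^{1/2}\otimes n_1^{-1/2}\sum_{i=1}^{n_1}|i\rangle\otimes|0\rangle_C\otimes z^i,\qquad\tilde w=\begin{pmatrix}w\otimes I_L\\ w_1\end{pmatrix}.$$

Then $\tilde w:AL\to(R\oplus R_1)\otimes E$ is an isometry, and

$$\mathrm{tr}_E(\tilde w\tilde w^\dagger)=\frac IK\oplus\frac{\Delta\otimes I}{nn_1}.$$

On $R_1$, the deficit from $I/K$ has eigenvalues in $[0,1/2]$, and $1/2\le(n-1)/n$. So we can fill it, up to $O(1/h)$, with a projector $Q'$ supported on $R_1\otimes|0\rangle^\perp\otimes L$ and block diagonal in the eigenbasis of $\Delta\otimes I$. This subspace is orthogonal to the range of $\tilde w$. Thus $Q=\tilde w\tilde w^\dagger+Q'$ is a projector with

$$Q\tilde w=\tilde w,\qquad\mathrm{tr}_EQ\to I/K\quad(h\to\infty).$$

*Step 3: the protocol.* Let $V_1,\dots,V_N$ be independent Haar unitaries on $E$. Put $Q_m=V_m^\dagger QV_m$ and $S=\sum_mQ_m$. Let $f$ be a real polynomial with $xf(x)^2\le1$ on $[0,N]$, and let $\Pi$ project $R\oplus R_1$ onto $R$. The matrices

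$$Y_m=\Pi f(S)V_m^\dagger\tilde w$$

satisfy $\sum_mY_mY_m^\dagger\le I$. The protocol is as follows.

1. The parties share a maximally entangled state, of which Bob holds $E$. Up to an isometry of Alice, the joint state is $\Psi_R^{1/2}\otimes I_E/\sqrt{nh}$.
2. Alice applies the instrument $(Y_m)_m$ and sends $m$ by superdense coding. On the remaining outcome she sends an arbitrary message.
3. Bob applies $V_m$ and outputs $C$.

Take the overlap of the purified output with $\Psi$, a maximally entangled state on $L$, and a uniform superposition over $m$. This shows that the fidelity is at least

$$\frac1{\sqrt{Nn}}\,\mathrm{Re}\sum_m\frac1h\mathrm{Tr}\big(f(S)V_m^\dagger ZV_m\big),\qquad Z=\tilde w\,(\Psi^\dagger\Psi_R^{1/2}\otimes I_L)\,\Pi .\tag{16}$$

Here $QZ=Z$ and $\frac1h\mathrm{Tr}\,Z=\sqrt{n/K}\,\langle\Psi|\Phi\rangle$. The norm of $Z$ is bounded independently of $h$.

*Step 4: the limit $h\to\infty$.* Using only $Q_m^2=Q_m$, expand $f(S)$ in alternating words in the letters $Q_m-1/K$. Consider the $m$-th term of (16), and a word containing a letter with an index other than $m$.

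Absorb any end letters of index $m$ into $Z$, by cyclicity. Split the resulting operator into its normalized partial trace over $E$ and a centered part. Expand in matrix entries over the fixed space $R\oplus R_1$. By Fact A.5, the expected contribution of this word tends to zero.

Only the words $1$ and $Q_m-1/K$ remain. Since $QZ=Z$, they contribute $a_m\frac1h\mathrm{Tr}\,Z$, for a number $a_m$ depending only on $f$, $N$ and $K$.

Let $q_1,\dots,q_N$ be free projections of trace $1/K$, and let $s=\sum_mq_m$. The same expansion gives $\tau(f(s)q_m)=a_m/K$. The expectation of (16) therefore tends to

$$t^{-1/2}\,\tau(sf(s))\,\langle\Psi|\Phi\rangle .$$

Some choice of the unitaries does at least as well as the expectation. Let $f$ approximate $(x+\epsilon)^{-1/2}$ uniformly on $[0,N]$, and let $\epsilon\to0$. We obtain

$$\mathrm F_D(\Psi)\ge t^{-1/2}\,\tau(\sqrt s)\,\langle\Psi|\Phi\rangle .$$

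Finally, realize $q_m$ as the support projection of $x_m$, where $x_1,\dots,x_N$ are freely independent free Poisson variables of rate $1/K$. The element $x_m-q_m$ is orthogonal to $1$ and to $q_m$. By freeness and the same word expansion, it is orthogonal to the algebra generated by $q_1,\dots,q_N$.

So $s$ is the conditional expectation of $\sum_mx_m$ onto that algebra. Jensen's inequality and Fact A.4 give

$$\tau(\sqrt s)\ge\tau\Big(\sqrt{\textstyle\sum_mx_m}\Big)=\sqrt t\,\kappa(t).\qquad∎$$

## Appendix E. The threshold and its consequences

*Proof of Theorem 1.* By Theorem 3, yes instances have $\mathrm{SDP}_{D^2}\ge f_1$, and no instances have $\mathrm{SDP}_{D^2}\le f_0/\kappa(r^2)$. This proves part 1.

For part 2, choose rationals $\nu\in(f_1,1)$ and $\eta>0$ with

$$\nu(1-\eta)\ge f_1,\qquad\nu(\kappa(r^2)+\eta)+\eta\le f_0 .$$

For each state $\Psi$ produced by Theorem 2, enlarge $R$, $A$ and $C$ by direct summands and put

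$$|\Psi'\rangle=\sqrt\nu\,|\Psi\rangle+\sqrt{1-\nu}\,|\Omega\rangle .$$

Here $\Omega$ is maximally entangled, of rank $n\ge rD/\eta$, between the new parts of $R$ and $C$. The new part of $A$ is one dimensional. The converse in Appendix D gives $\mathrm F_{D'}(\Omega)\le D'/n$ for every $D'$.

The two branches are orthogonal on $R$. So the vector in (3) for $\Psi'$ is $\nu$ times the vector for $\Psi$, plus $1-\nu$ times the vector for $\Omega$. Alice can make these two vectors orthogonal by recording the branch.  Hence

$$\nu\mathrm F_{D'}(\Psi)\le\mathrm F_{D'}(\Psi')\le\nu\mathrm F_{D'}(\Psi)+D'/n .$$

If the machine halts, some $(\Psi',D)$ is a yes instance. Otherwise, all of them are no instances. Run a supposed algorithm on the whole list in parallel, until one run accepts or all runs reject. This decides the halting problem. Fact A.1 transfers both parts to state merging. ∎

*Proof of Corollary 4.* For part 1, we may assume $\alpha\le1$. Apply Theorem 1 with $r=1$ and $\kappa(1)f_1<f_0<\alpha f_1$.

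The same parameters prove part 4. Indeed, the optimal fidelity over protocols whose shared state has a given dimension can be computed to any accuracy by searching a finite net.

For parts 2 and 3, note that squaring is $2\sqrt{x_+}$-Lipschitz on $[0,\sqrt{x_+}]$. Thus

$$1-\kappa(r^2)^2=\mathrm{Var}\sqrt{X_{r^2}}\ge\frac{\mathrm{Var}\,X_{r^2}}{4x_+}=\frac1{4(r+1)^2}.\tag{17}$$

For part 2, take any integer $r\ge1$. By (17), we can choose $f_0<\sqrt{1-\varepsilon^2}<f_1$ with $f_0>\kappa(r^2)f_1$. It is then undecidable whether $\mathrm q_\varepsilon\le\log D$ or $\mathrm q_\varepsilon>\log D+\log r$. Since $r$ is arbitrary, no additive constant is achievable.

For part 3, take a rational $r$ with $1\le r\le1/(4\varepsilon)-1$. By (17), $\kappa(r^2)\le\sqrt{1-4\varepsilon^2}$. We can therefore choose $f_1>\sqrt{1-\varepsilon^2}$ and $f_0<\sqrt{1-4\varepsilon^2}$ in the undecidable range.

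Yes instances have $a(\Psi)\le\log D$, and no instances have $a(\Psi)>\log D+\log r-g$. If $g<\log r$, evaluating $a$ would distinguish them. Hence

$$g\ge\log\Big(\frac1{4\varepsilon}-1\Big)\ge\log\frac1\varepsilon-3 .\qquad∎$$

## References

[1] M. Horodecki, J. Oppenheim and A. Winter. Quantum state merging and negative information. *Commun. Math. Phys.* 269, 2007.

[2] A. Abeyesinghe, I. Devetak, P. Hayden and A. Winter. The mother of all protocols: Restructuring quantum information's family tree. *Proc. R. Soc. A* 465, 2009.

[3] M. Berta, M. Christandl and R. Renner. The quantum reverse Shannon theorem based on one-shot information theory. *Commun. Math. Phys.* 306, 2011.

[4] A. Anshu, V. K. Devabathini and R. Jain. Quantum message compression with applications. arXiv:1410.3031, 2014.

[5] A. Anshu, M. Berta, R. Jain and M. Tomamichel. Partially smoothed information measures. *IEEE Trans. Inf. Theory* 66, 2020.

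[6] M. Berta, H.-C. Cheng and Y. Yao. Tight any-shot quantum decoupling. arXiv:2602.17430, 2026.

[7] I. George, M. Berta and M. Tomamichel. Rényi quantum conditional mutual information. arXiv:2612.34883, 2026.

[8] S. Barman and O. Fawzi. Algorithmic aspects of optimal channel coding. *IEEE Trans. Inf. Theory* 64, 2018.

[9] M. Berta, O. Fawzi and A. Oufkir. Optimality of meta-converse for channel simulation. *Proc. IEEE ISIT*, 2024.

[10] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.

[11] H. Mousavi and T. Spirig. A quantum unique games conjecture. Preprint, 2024.

[12] E. Culf and K. Mastel. RE-completeness of entangled constraint satisfaction problems. Preprint, 2024.

[13] F. Leditzky, M. A. Alhejji, J. Levin and G. Smith. Playing games with multiple access channels. *Nat. Commun.* 11, 2020.

[14] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

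[15] A. Montanaro. On the distinguishability of random quantum states. *Commun. Math. Phys.* 273, 2007.

[16] A. S. Bandeira, C. Kennedy and A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. *Math. Program.* 160, 2016.

[17] W. van Dam and P. Hayden. Universal entanglement transformations without communication. *Phys. Rev. A* 67, 2003.

[18] I. Dinur, D. Steurer and T. Vidick. A parallel repetition theorem for entangled projection games. *Comput. Complexity* 24, 2015.

[19] J. A. Mingo and R. Speicher. *Free Probability and Random Matrices.* Springer, 2017.

[20] D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.* 104, 1991.

[21] K. W. Gruenberg. Residual properties of infinite soluble groups. *Proc. London Math. Soc.* 7, 1957.

[22] A. M. Tulino and S. Verdú. *Random Matrix Theory and Wireless Communications.* Now Publishers, 2004.

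[23] A. Anshu and R. Jain. Efficient methods for one-shot quantum communication. *npj Quantum Inf.* 8, 2022.
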